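# 1 The optimal oracle inequality for binary classification under sample selection bias

Claude

*Autonomous unpublished manuscript*

We determine how well a classifier learned from a selectively labeled sample can compete, on the test distribution, with the best member of a VC class. Prior knowledge about the selection may be any compact set of pointwise constraints with positive selection probabilities. To each such set we attach an ambiguity index $D$. We show that uniformly consistent learning is possible if and only if $D=0$. Otherwise the best possible factor in front of the risk of the competitor is exactly $1/(1-D)$.

For $D>0$ we also find the rate at which this factor is reached. If the growth function of the class has order $t^d$ and the competitor has risk at most $L$, the remainder for sample size $n$ is at most $(1+nL)^{1/2-1/(2d)}/n$, up to logarithms. This is faster than $n^{-1/2}$ without any margin condition, and the exponent cannot be improved.

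## 1.1 Introduction

In many applications the chance that a label is recorded depends on the label itself. A diagnostic test, for instance, is ordered more often for patients who have the disease. Hein [2009, Theorem 1.3] showed that the regression functions of test and training distribution are then related by
$$\eta_{\rm te}(x)=\frac{\eta_{\rm tr}(x)-s(x)}{1-s(x)\eta_{\rm tr}(x)},\tag{1.1}$$
where $s(x)$ is the selection index. From this he derived when the Bayes classifiers $b_{\rm tr}$ and $b_{\rm te}$ agree, and the excess test risk of $b_{\rm tr}$. His theorem concerns one particular classifier, which requires full knowledge of the training distribution. We ask what the best rule achieves with $n$ observations, against a class which need not contain the Bayes classifier.

Without selection bias the answer is known. For VC dimension $d$ and best risk $L$, the optimal guarantee is $L+\Theta(\sqrt{Ld/n}+d/n)$ [Mathiasen et al., 2026]. With selection bias, Manski [2007] found the minimax regret rule for a known observable distribution, and this rule randomizes. Kallus and Zhou [2018] and Sahoo et al. [2022] learn under bounded bias. Their criteria are worst-case regret against a fixed baseline and worst-case risk, not regret against the best classifier for the actual test distribution.

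The closest work we know is Blanc [2026], who obtained optimal constants under adversarial noise by combining randomized classifiers with the minimax theorem; see also Klivans et al. [2026]. We use the same combination. For a comparison, suppose that the selection probabilities vary by a factor of at most $\Gamma$. Empirical risk minimization gives the factor $\Gamma$, and a direct application of Blanc's malicious noise learner gives $1+\Gamma/2$. Both have a remainder of order $n^{-1/2}$. In this special case we obtain the optimal factor $(1+\Gamma)/2$, with a remainder of order $n^{-1/2-1/(2d)}$ up to logarithms.

This exponent is familiar from discrepancy theory [Matoušek, 1995]. Fast rates without a margin condition are also known for classification with a reject option [Bousquet and Zhivotovskiy, 2019].

## 1.2 Selection models and their ambiguity index

Pairs $(X_i,Y_i)\in\mathcal X\times\{-1,1\}$ are drawn i.i.d. from the test distribution. The label $y$ at $x$ is revealed with probability $\sigma_y(x)=p(s=1|y,x)$, and the selection index is $s(x)=(\sigma_+-\sigma_-)/(\sigma_++\sigma_-)$. The learner sees $(X_i,O_i)_{i\le n}$, where $O_i\in\{+,-,?\}$ is the label or a sign that it is missing. This is Hein's second type of unlabeled data. Learning from labeled points alone is treated in Section 1.7.

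The marginal of $X$ is unknown and has a density with respect to a fixed $\sigma$-finite measure. A classifier $f:\mathcal X\to[-1,1]$ predicts $+1$ with probability $(1+f)/2$. Its test risk is $R(f)=\frac12\mathbf E[1-f(X)\eta_{\rm te}(X)]$. We compete with a class $\mathcal H$ of measurable $\pm1$-valued functions such that, for some $d\ge1$,
$$\mathcal H\text{ induces at most }C_{\mathcal H}\,t^d\text{ labelings on any }t\ge1\text{ points.}\tag{1.2}$$
By Sauer's lemma this holds if the VC dimension is at most $d$. We put $\alpha=\frac12-\frac1{2d}$.

A *selection model* is a nonempty compact set $\mathcal M\subset[-1,1]\times[0,1]^2$. A problem is *admissible* if $(\eta_{\rm te}(x),\sigma_+(x),\sigma_-(x))\in\mathcal M$ for all $x$. A triple $(\eta,\sigma_+,\sigma_-)$ determines the conditional law $q$ of $O$ through $q(\pm)=\sigma_\pm(1\pm\eta)/2$. Let $\mathcal K$ be the convex hull of the pairs $(q,\eta)$ which arise from $\mathcal M$.

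**Definition 1.1** *The **ambiguity index** of $\mathcal M$ is*
$$D=\max\Big\{\frac{2uv}{u+v}\ :\ u,v>0,\ \ (q,u)\in\mathcal K\text{ and }(q,-v)\in\mathcal K\text{ for some }q\Big\},$$
*with $D=0$ if the set is empty. The model is **regular** if $D>0$ and some maximizer $(q^0,u,v)$ has $u,v<1$.*

The quantity $uv/(u+v)$ is the minimax regret of Manski [2007] for the interval $[-v,u]$. Here it is taken over the convex hull.

If the selection probabilities are positive, as in Hein's theorem, every model with $D>0$ is regular. Indeed, $(q,1)\in\mathcal K$ implies $q(-)=0$, and positivity then rules out $(q,\eta)\in\mathcal K$ for $\eta<1$. The same holds with the labels exchanged.

**Lemma 1.2** *If $\mathcal M$ is invariant under exchanging the labels, then*
$$D=\max\{\eta:(q,\eta)\in\mathcal K,\ q(+)=q(-)\},$$
*and $\mathcal M$ is regular if $0<D<1$.*

**Proof:** If $(q,\eta)\in\mathcal K$ and $q(+)=q(-)$, then also $(q,-\eta)\in\mathcal K$. Conversely, average $(q,u)$ with the mirror image of $(q,-v)$. This gives a point with symmetric law and $\eta=(u+v)/2\ge2uv/(u+v)$. ∎

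The lemma gives the index in the standard special cases.

**Bounded selection index** Let $|s(x)|\le\delta$ and let $p(s=1|x)$ be a constant $\pi\in(0,1-\delta]$. By (1.1) and concavity, $\eta_{\rm te}\le\delta+(1-\delta^2)\eta_{\rm tr}$. Since $\eta_{\rm tr}=(q(+)-q(-))/\pi$, this inequality extends to $\mathcal K$. The triple $(\delta,\frac\pi{1+\delta},\frac\pi{1-\delta})$ attains it with $\eta_{\rm tr}=0$. Thus $D=\delta$.

**Bounded selection probabilities** Let $0<a\le\sigma_\pm\le b$, as in Aronow and Lee [2013]. On $\mathcal K$ we have $q(+)\ge a(1+\eta)/2$ and $q(-)\le b(1-\eta)/2$. Both are equalities for mixtures of $(1,a,a)$ and $(-1,b,b)$. Thus $D=(b-a)/(b+a)$. These two triples have $s(x)=0$, so the index is the same if the labels are known to be missing at random.

**Bounded fraction of missing labels** Assume only $p(s=1|x)\ge\pi>0$, the situation of Manski [1989]. Then $\eta\le q(+)-q(-)+1-\pi$. The triple $(1-\pi,\frac\pi{2-\pi},1)$ attains this with $q(+)=q(-)$. Thus $D=1-\pi$.

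## 1.3 The optimal factor and a necessary and sufficient condition for consistency

The smallest remainder which can accompany a factor $\kappa$ is
$$\mathcal E_n(\kappa,L)=\inf_{f_n}\ \sup\ \big\{\mathbf E R(f_n)-\kappa R(h)\big\}.$$
The infimum is over all learning rules. The supremum is over all admissible problems and all $h\in\mathcal H$ with $R(h)\le L$.

Constants $c,C>0$ depend only on the model, $C_{\mathcal H}$ and $d$, and may change from line to line. We take $n\ge3$ and write $x\lesssim y$ for $x\le C(\log n)^Cy$. We call $\mathcal H$ *nontrivial* if the dominating measure has no atoms and two members of $\mathcal H$ differ on a set of positive measure.

**Theorem 1.3** *Let $\mathcal M$ be a regular selection model with ambiguity index $D$.*

*(i) For every class satisfying (1.2) and every $L\in[0,1]$,*
$$\mathcal E_n\Big(\frac1{1-D},L\Big)\ \lesssim\ \frac{(1+nL)^{\frac12-\frac1{2d}}}{n}.$$

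*(ii) For every nontrivial class, every $\kappa<1/(1-D)$ and every $n$,*
$$\mathcal E_n(\kappa,1)\ge\frac{1-\kappa(1-D)}2>0.$$

*(iii) Suppose that $\mathcal M$ contains triples with $\eta=1$ and $\eta=-1$, and that $q^0$ has full support. For every integer $d\ge1$ there is a class on $[0,1]$ satisfying (1.2) such that, for all $n$ and $1/n\le L\le1$,*
$$\mathcal E_n\Big(\frac1{1-D},L\Big)\ \ge\ c\,\frac{(nL)^{\frac12-\frac1{2d}}}{n}.$$

Parts (ii) and (iii) are proved in Section 1.4, and part (i) in Sections 1.5 to 1.7. The assumptions of (iii) hold in the three special cases whenever $D>0$.

To compare with Hein's theorem, take a selection index bounded by $\delta$. If $s(x)=\delta$ and $\eta_{\rm tr}$ is small and positive, (1.1) shows that the excess risk of $b_{\rm tr}$ approaches $\frac{2\delta}{1-\delta}R(b_{\rm te})$. If $b_{\rm te}\in\mathcal H$, Theorem 1.3 reduces this worst case to $\frac{\delta}{1-\delta}R(b_{\rm te})+o(n^{-1/2})$, from a finite sample. The next statement is the counterpart for learning of Hein's condition for the agreement of the Bayes classifiers.

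**Corollary 1.4** *Let the selection probabilities in $\mathcal M$ be positive, and let $\mathcal H$ be nontrivial and satisfy (1.2). Then $\limsup_n\mathcal E_n(1,1)\le0$ if and only if $D=0$.*

**Proof:** Necessity is part (ii). Let $D=0$ and $0<\varepsilon<1/2$. The proof of (i) uses only that $\mathcal K$ is compact, convex and regular, and contains the admissible pairs. We apply it to
$$\mathcal K'=\{(q,(1-\varepsilon)\eta+\varepsilon\theta):(q,\eta)\in\mathcal K,\ |\theta|\le1\}\supset\mathcal K.$$
In Definition 1.1 for $\mathcal K'$ we always have $\min\{u,v\}\le\varepsilon$, so its index satisfies $D'\le2\varepsilon$. Positivity again gives $u,v<1$. If $D'>0$, part (i) yields $\limsup_n\mathcal E_n(1,1)\le2\varepsilon/(1-2\varepsilon)$. If $D'=0$, then $\eta$ does not vanish on the convex set $\mathcal K$, and one constant classifier is Bayes optimal for all admissible problems. Let $\varepsilon\to0$. ∎

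Thus agreement of the Bayes classifiers does not imply uniform consistency. If labels are missing at random with unknown probabilities in $[a,b]$, then $b_{\rm tr}=b_{\rm te}$, but the optimal factor is $(1+b/a)/2$.

## 1.4 Lower bounds via mixed problems

A *mixed problem* consists of a marginal without atoms and a map $x\mapsto(q,\eta)\in\mathcal K$ with finitely many values. It can be simulated by admissible problems, by the device of Robins and Ritov [1997]; see also Ben-David and Urner [2012].

Write each value as a finite mixture of triples from $\mathcal M$. Split the level sets into cells of mass at most $\varepsilon$, and assign to each cell an independent triple from the corresponding mixture. With probability tending to one as $\varepsilon\to0$, the $n$ sample points and the test point lie in different cells. On this event the data and the test pair have the same law as in the mixed problem. Moreover, $R(h)$ has the correct mean. Hence it suffices to bound the average of $R(f_n)-\kappa R(h)$ over finitely many mixed problems, provided that the simulation preserves $R(h)\le L$.

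**Proof of Theorem 1.3 (ii):** Put the marginal on a set where $h_1=1$ and $h_2=-1$. With probability $v/(u+v)$ take the constant value $(q^0,u)$ and the competitor $h_1$. Otherwise take $(q^0,-v)$ and $h_2$. The data have the same law in both cases and the mean of $\eta$ is zero. So every rule has average risk $1/2$, while the competitor has average risk $(1-D)/2$. ∎

**Proof of Theorem 1.3 (iii):** *The class.* Partition $[0,1]$ into intervals, one for each point of the blocks $\mathbb F_m^d$, $m=2,4,8,\dots$, and one extra interval. A *plane* is the graph of an affine map $\mathbb F_m^{d-1}\to\mathbb F_m$. Each $h\in\mathcal H$ equals $+1$ exactly on one plane or exactly on one whole block.

The nonempty trace of a plane on a finite set is determined by at most $d$ points which span it affinely. So $t_j\ge1$ points in one block carry at most $t_j^d+1$ nonempty traces. Summing over the blocks gives (1.2) with $C_{\mathcal H}=3$.

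*The problems.* Let $(q^\pm,\pm1)\in\mathcal K$. Let $m$ be the smallest power of two with $m^d\ge C_1nL$, and put
$$\varepsilon=1/m,\qquad\gamma=c_2(nL\varepsilon)^{-1/2}.$$
The constant $C_1$ is large and $c_2$ is then small. Since $nL\varepsilon\ge1/(2C_1)$, we may assume $\varepsilon\le v/2$ and $\gamma\le1$.

Spread mass $L$ uniformly over the points of the block $\mathbb F_m^d$. Put the remaining mass on the extra interval, with value $(q^-,-1)$. No $h$ errs there, so $R(h)\le L$ also in the simulation.

Draw one of the $m^d$ planes $a$ uniformly. On $a$ use the value $(1-\gamma)(q^0,u)+\gamma(q^+,1)$. On the rest of the block toss one independent coin:

- with probability $w$ use $(q^0,u)$, and let $h$ be $+1$ on the whole block;
- with probability $1-w$ use $(q^0,-v)$, and let $h$ be $+1$ on $a$.

The law of the data does not depend on the coin. Given $a$, the mean of $\eta$ on the block is
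$$wu-(1-w)v+\lambda1_a,\qquad\lambda=\gamma(1-u)+(1-w)(u+v)\le2.$$
Its block average is at most $-v+2\varepsilon\le0$ for $w=0$, and positive for $w=1$. Choose $w$ so that the average vanishes. The mean of $\eta$ given $a$ is then $\lambda g_a$, where $g_a=1_a-\varepsilon$.

Let $X$ be uniform on the block and $\mu=\mathrm P(h(X)=1)$. From $\mu u-(1-\mu)v+\gamma\varepsilon(1-u)=0$ we get
$$\mathbf E[h\eta]=2(1-\mu)v=D+c_3\gamma\varepsilon,\qquad c_3=D(1-u)/u.$$
Hence every rule satisfies
$$\mathbf E\Big[R(f_n)-\frac{R(h)}{1-D}\Big]\ge\frac L2\,(c_3\gamma\varepsilon-2\Theta),\qquad\Theta=\mathbf E\big|\mathbf E[g_a(X)\,|\,\text{data},X]\big|.\tag{1.3}$$

*The posterior mean.* Take as reference the data law with $\bar q=q^0+\gamma\varepsilon(q^+-q^0)$ on the whole block. One observation in the block has likelihood ratio $1+\gamma g_a(x)\frac{q^+-q^0}{\bar q}(o)$. Since $\bar q\ge q^0/2$, the quantity $\chi=\sum_o(q^+(o)-q^0(o))^2/\bar q(o)$ is bounded by a constant.

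Let $k_{aa'}$ be the block average of $g_ag_{a'}$. Cauchy–Schwarz under the reference law gives
$$\Theta^2\le m^{-2d}\sum_{a,a'}k_{aa'}\,(1+L\gamma^2\chi k_{aa'})^n.$$
Here $k_{aa}=\varepsilon(1-\varepsilon)$, and $k_{aa'}=-\varepsilon^2$ for the $m-1$ other planes parallel to $a$. All remaining $k_{aa'}$ vanish. Put $\vartheta=nL\gamma^2\chi\varepsilon=c_2^2\chi\le1$. As $(m-1)\varepsilon^2=\varepsilon(1-\varepsilon)$,
$$\Theta^2\le\varepsilon m^{-d}\big(e^\vartheta-(1-\vartheta)\big)\le3\vartheta\varepsilon m^{-d}\le3\chi\gamma^2\varepsilon^2/C_1 .$$
For large $C_1$, the right side of (1.3) is therefore at least $c_3L\gamma\varepsilon/4\ge c(nL)^\alpha/n$. ∎

## 1.5 A linear smoother for classes of small capacity

From now on $k=\lceil4\log n\rceil$. We assume that $n$ exceeds a sufficiently large constant, since otherwise the upper bounds are trivial. We write $Pg$ for the expectation of $g$ under $P$, and identify a function with its vector of values on the sample.

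We need a leave-one-out linear predictor which approximately reproduces $\mathcal H$, gives each observation little influence, and is positive on average. The construction combines the contraction argument for Lewis weights [Cohen and Peng, 2015] with a Neumann series over independent batches. Series of this kind are used for bias correction by Robins et al. [2017].

**Lemma 1.5** *Let $\mathcal H$ be finite and satisfy (1.2), let $g_0:\mathcal X\to[-1,1]$, and let $N\le n$. From $X_1,\dots,X_N$ and independent coin tosses one can compute an $N\times N$ matrix $S$ with zero diagonal, $\|S\|\lesssim1$, and columns of Euclidean norm at most $k^{-2}$, which has the following property. If the pairs $(X_i,T_i)$ are i.i.d. with any law $P$, then*
$$\mathbf E\langle e,Se\rangle\ge-\|e\|_\infty^2,\qquad\mathbf E\|g-Sg\|^2\lesssim1+N^{1-1/d}$$
*for every bounded function $e$ of $(X,T)$ and every $g\in\mathcal H\cup\{g_0\}$. The constants do not depend on $|\mathcal H|$.*

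**Proof:** Let $B=\lfloor N/(3k+1)\rfloor$ and $K=B/k^{10}$. If $K<4(C_{\mathcal H}+1)$, then $N\lesssim1$ and we take $S=0$. Otherwise form $3k+1$ batches of size $B$: an output batch $I_0$, input batches $I_1,\dots,I_k$, and $2k$ preparation batches. We use two standard facts.

- For $t\ge1$ i.i.d. points from $Q$, the expectation of the largest $Q(h\ne h')$, over $h'\in\mathcal H$ agreeing with $h$ on these points, is at most $C\log(2t)/t$ [Blumer et al., 1989].
- Let $\psi$ be a random vector of dimension at most $n$ with $|\psi|^2\le2K$ and $\|\mathbf E\psi\psi^\top\|\le1$. By the matrix Bernstein inequality [Tropp, 2012], the average of $B$ independent copies of $\psi\psi^\top$ is within $1/(20k)$ of its mean in norm, except with probability $2n\exp(-k^8/2400)\le n^{-10}$.

We proceed in levels $l=1,2,\dots$, each using two fresh preparation batches. Level $l$ starts with a weight function $\lambda_l:\mathcal X\to[0,1]$, where $\lambda_1=1$. Put $\mu_l=2^{1-l}$. We will show that $P\lambda_l\le\mu_l$ with high probability.

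Let $t_l$ be the largest positive integer with $C_{\mathcal H}t_l^d+1\le K\mu_l/4$. We stop at the first level $l^*$ for which there is none. Then
$$l^*\le k,\qquad\mu_{l^*}\le C/K,\qquad\mu_l/t_l\le CK^{-1/d}\quad(l<l^*).\tag{1.4}$$

*The dictionary.* Keep each point of the first preparation batch with probability $\lambda_l(X)$. Use the first $t_l$ kept points, or all of them if there are fewer. The dictionary consists of $g_0$ and one member of $\mathcal H$ for each labeling which $\mathcal H$ induces on these points. Its size is $M\le K\mu_l/4$.

Let $g_l$ be the representative of $g$, where $g_0$ represents itself. The number $\nu$ of kept points satisfies $P\lambda_l\cdot\mathbf E[1/(\nu+1)]\le1/B$. Given $\lambda_l$, the first fact therefore yields
$$\mathbf E\,P[\lambda_l1_{g\ne g_l}]\lesssim P\lambda_l/t_l+1/B.\tag{1.5}$$

*The weights.* Let $\phi(x)\in\mathbb R^M$ be $\sqrt{\lambda_l(x)}$ times the vector of dictionary functions. For $\Sigma\succeq I/n$ define
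$$\ell_\Sigma=\phi^\top\Sigma^{-1}\phi,\qquad\omega_\Sigma=\min\{1,(K/\ell_\Sigma)^{1-1/k}\},\qquad\Psi(\Sigma)=I/n+P[\omega_\Sigma\phi\phi^\top].$$
Let $\hat\Psi$ be the empirical version of $\Psi$ on the second preparation batch. Since $\ell_\Sigma\le n^2$, we have $\omega_\Sigma\ell_\Sigma\le2K$. Also $\omega_\Sigma\ell_\Sigma\ge K$ wherever $\omega_\Sigma<1$.

If $\Sigma\preceq\theta\Sigma'$ with $\theta\ge1$, then $\Psi(\Sigma)\preceq\theta^{1-1/k}\Psi(\Sigma')$, and likewise for $\hat\Psi$. So both maps contract by the factor $1-1/k$ in the complete metric
$$\operatorname{dist}(\Sigma,\Sigma')=\min\{\log\theta:\theta^{-1}\Sigma'\preceq\Sigma\preceq\theta\Sigma'\}.$$
Let $\Sigma^*$ and $\hat\Sigma$ be their fixed points. Apply the second fact to $\sqrt{\omega_{\Sigma^*}}\,\Sigma^{*-1/2}\phi$. Except with probability $n^{-10}$, it gives $\operatorname{dist}(\hat\Psi(\Sigma^*),\Sigma^*)\le1/(10k)$. Contraction then gives $\operatorname{dist}(\hat\Sigma,\Sigma^*)\le1/10$ and $\operatorname{dist}(\Psi(\hat\Sigma),\hat\Sigma)\le1/5$.

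Put $\omega=\omega_{\hat\Sigma}$ and $\lambda_{l+1}=\lambda_l(1-\omega)$. On the same event,
$$P\lambda_{l+1}\le P[\omega\ell_{\hat\Sigma}]/K\le\operatorname{tr}\big(\hat\Sigma^{-1}\Psi(\hat\Sigma)\big)/K\le2M/K\le\mu_{l+1}.$$

*The matrix.* Define
$$w=\sqrt{\lambda_l\omega},\qquad\psi=\sqrt{\omega/2}\;\hat\Sigma^{-1/2}\phi,\qquad\Lambda=\frac{\hat\Sigma^{-1}}{2n},\qquad G_a=\Lambda+\frac1B\sum_{i\in I_a}\psi_i\psi_i^\top .$$
We always have $|\psi|^2\le K$. On the event above, $\Lambda+P[\psi\psi^\top]$ has spectrum in $[0.4,0.62]$. By the second fact, each $G_a$ then has spectrum in $[1/4,1]$, except with probability $n^{-10}$. Put $Q_a=I-G_a$ if the spectrum of $G_a$ lies in $[1/4,1]$, and $Q_a=0$ otherwise. The matrix of level $l$ has the entries
$$(S_l)_{ji}=\frac1B\,w_j\,\psi_j^\top Q_k\cdots Q_{a+1}\,\psi_i\,w_i,\qquad j\in I_0,\ \ i\in I_a,\ \ 1\le a\le k,$$
and is zero elsewhere.

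Let $S'=\sum_lS_l$ if all $G_0,\dots,G_k$ of all levels have spectrum in $[1/4,1]$. Otherwise let $S'=0$. In the first case $\|S_l\|\le\sum_a(3/4)^{k-a}\le4$, and the columns of $S_l$ have squared norm at most $K/B=k^{-10}$.

Finally, let $S$ be the sum of the matrices $S'$ over the $3k+1$ cyclic shifts of the roles of the batches. Its diagonal vanishes, $\|S\|\le16k^2$, and its columns have norm at most $4k^{-3}\le k^{-2}$.

*Positivity.* Condition on the preparation batches and put $y=P[w\psi e]$. The other batches are independent, and $\mathbf EQ_1$ is positive semidefinite. Thus
$$\mathbf E\langle e,S_le\rangle=B\sum_{a=1}^ky^\top(\mathbf EQ_1)^{k-a}y\ge0 .$$
The entries of $\sum_lS_l$ are at most $kK/B\le1$ in absolute value. All exceptional events together have probability at most $n^{-9}$. So replacing $\sum_lS_l$ by $S'$, in all shifts, costs at most $(3k+1)N^2n^{-9}\|e\|_\infty^2\le\|e\|^2_\infty$.

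*Reproduction.* The exceptional events contribute at most a constant to $\mathbf E\|g-Sg\|^2$, so we work outside them. Let $\theta^*$ be $\sqrt2\,\hat\Sigma^{1/2}$ applied to the unit vector belonging to $g_l$. Then $wg_l=\psi^\top\theta^*$. Since $\hat\Sigma\succeq I/n$ has diagonal entries at most $2$, we have $|\theta^*|\le2$ and $|\Lambda\theta^*|\le n^{-1/2}$.

On $I_0$ we have $S_lg_l=w\psi^\top\theta_k$, where $\theta_0=0$ and $\theta_a=Q_a\theta_{a-1}+(G_a-\Lambda)\theta^*$. This recursion reads
$$\theta_a-\theta^*=Q_a(\theta_{a-1}-\theta^*)-\Lambda\theta^*.$$
Hence $|\theta_k-\theta^*|\le2(3/4)^k+4n^{-1/2}$, and $\|S_lg_l-w^2g_l\|^2_{I_0}\le C$.

The matrix $S_l$ first multiplies its argument by $w\le\sqrt{\lambda_l}$ and then applies a matrix of norm at most $4$. Therefore
$$\|S_lg-w^2g\|_{I_0}^2\le C+C\sum_{i\in I_0\cup\dots\cup I_k}\lambda_l(X_i)1_{g\ne g_l}(X_i).$$
By (1.4) and (1.5), the expectation of this is $\lesssim1+BK^{-1/d}\lesssim1+N^{1-1/d}$.

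The functions $w^2$ of the levels add up to $1-\lambda_{l^*}$, and $B\,P\lambda_{l^*}\lesssim1$. This proves the bound on $I_0$. Each batch is the output batch of exactly one shift, and at most $3k$ points lie in no batch. ∎

The second lemma says that smoothed residuals can be large only to the extent that the observations predict one another. Its proof is a self-bounding argument in the style of Chatterjee [2007].

**Lemma 1.6** *Fix constants $b,r>0$. Let $T$ be a random vector in $[-b,b]^N$, $N\le n$, with arbitrary dependence. Let $S$ be a fixed matrix with columns of norm at most $k^{-2}$. Put $\tau=S^\top(T-\mathbf ET)$ and $\pi_j=\mathbf E[T_j|T_{-j}]-\mathbf ET_j$. For $n$ large enough in terms of $b$ and $r$,*
$$\mathbf E\sum_i(|\tau_i|-r)_+\le\frac4r\big(\|S\|^2\,\mathbf E\|\pi\|^2+1\big).$$

**Proof:** Let $\chi(x)=x\min\{1,|x|/r\}^k$ and $Z=\mathbf E\sum_i\tau_i\chi(\tau_i)$. We have $\chi(x)^2\le x\chi(x)$ and $(|x|-r)_+\le x\chi(x)/r$. If $|x'-x|\le r/(4k)$, then
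$$0\le\chi'(x')\le(k+1)\big(44\,x\chi(x)/r^2+2^{-k}\big).\tag{1.6}$$
For $|x|\ge r/4$ this follows from $|x'|\le(1+1/k)|x|$, and otherwise from $|x'|\le r/2$.

Conditioning the $j$th term on $T_{-j}$ gives
$$Z=\mathbf E\langle\pi,S\chi(\tau)\rangle+\sum_{i,j}S_{ji}\,\mathbf E\operatorname{Cov}\big(T_j,\chi(\tau_i)\,\big|\,T_{-j}\big).$$
The first term is at most $\|S\|\sqrt{Z\,\mathbf E\|\pi\|^2}$. Changing $T_j$ moves $\tau_i$ by at most $2bk^{-2}\le r/(4k)$. So each covariance is, in absolute value, at most $b^2|S_{ji}|$ times the right side of (1.6) at $x=\tau_i$. The double sum is thus at most
$$b^2k^{-4}(k+1)(44Z/r^2+N2^{-k})\le Z/2+1.$$
Solving for $Z$ gives $Z\le4\|S\|^2\mathbf E\|\pi\|^2+4$. ∎

## 1.6 A prediction game common to all selection models

Fix $u,v\in(0,1)$, constants $b,c_0,\rho>0$, and a compact interval $\Xi\supset[-\rho,\rho]$. Let $U(\xi,z,p)$ be a function on $\Xi\times\{u,-v\}\times[-b,b]$ which is affine in $\xi$, and concave and Lipschitz in $p$. Assume:

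- **(U1)** $U(\xi,z,p)\le zp-\xi(z+z^2p)$.
- **(U2)** For every $p$ there is $\xi\in\Xi$ with $\max_zU(\xi,z,p)\le0$ and $\min_zU(\xi,z,p)\le-c_0p^2$.

The learner sees $n$ independent copies of $(X,T)\sim P$, where $T$ takes values in a fixed finite subset of $[-b,b]$. Let $\bar T(x)=\mathbf E[T|X=x]$. Put $z_h(x)=u$ if $h(x)=1$, and $z_h(x)=-v$ otherwise. In this section constants may depend on the data of the game.

**Theorem 1.7** *For every $L\ge0$ there is a learning rule $\xi_n$ with values in $\Xi$ such that*
$$\mathbf E\,U\big(\xi_n(X),z_h(X),\bar T(X)\big)\lesssim(1+nL)^\alpha/n$$
*for all $P$ and $h\in\mathcal H$ with $P(z_h\bar T<c_0)\le L$.*

The idea is that a prior can make the payoff positive only through a posterior covariance between $z_h$ and $T$. The smoother shows that such a covariance makes the posterior move when new data arrive. The learner gains more from this movement than it loses from the covariance.

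**Proof:** The rules form a convex, weak-$*$ compact subset of an $L_\infty$ space. The payoff of each pair $(P,h)$ is affine and continuous on it. By the minimax theorem [Sion, 1958] and compactness, it suffices to find, for each finitely supported prior on such pairs, a rule with small average payoff. In particular we may assume that $\mathcal H$ is finite.

Draw $(P,h)$ from the prior. Then draw $Z_i=(X_i,T_i)$, $i\ge1$, and $(X,T)$ independently from $P$. Write $z=z_h(X)$. With $\mathcal F_t=\sigma(Z_1,\dots,Z_t,X)$, define the martingales
$$m_t=\mathbf E[z|\mathcal F_t],\quad p_t=\mathbf E[T|\mathcal F_t],\quad M_t=\mathbf E[zT|\mathcal F_t],\quad F_t=\mathbf E[z+z^2T|\mathcal F_t].$$
Put $W_t=(m_t,p_t)$, $\gamma_t=M_t-m_tp_t$ and $\beta=uv$. Since $z^2=\beta+(u-v)z$,
$$F_t=m_t+\beta p_t+(u-v)M_t.\tag{1.7}$$
The conditional variance $V_t=(u-m_t)(v+m_t)$ of $z$ is a nonnegative supermartingale. Let
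$$\varepsilon=\min\{1/6,\rho/3\},\qquad a=\beta\varepsilon,\qquad A_t=\{|m_t|\le a,\ |p_t|\le a\}.$$
On $A_t$ we have $V_t\ge\beta/4$. Finally, put $\zeta_t=-\min_{\xi\in\Xi}\mathbf E[U(\xi,z,p_t)|\mathcal F_t]$ and
$$\Phi_t=\mathbf E\big[1_{A_t}(|F_n|+|M_t|+|W_t|^2)+1_{A_t^c}\,\zeta_t\big].$$

*Step 1: pointwise inequalities.* We drop the index $t$ and claim that
$$\text{on }A:\qquad M\le\tfrac32\gamma_++\tfrac\rho2|F|-\tfrac14|M|-\tfrac\beta4|W|^2,\tag{1.8}$$
$$\text{off }A:\qquad V\le C\zeta\quad\text{and}\quad1\le C(\zeta+|F|).\tag{1.9}$$

On $A$, (1.7) gives $(m+\beta p)^2\le2a(|F|+|M|)$. From $2\beta mp=(m+\beta p)^2-m^2-\beta^2p^2$ we get
$$M+\tfrac\beta2|W|^2\le\Omega:=\gamma_++\varepsilon(|F|+|M|).$$
In particular $M+|M|\le2\Omega$. Adding these two inequalities yields (1.8).

Now consider the complement of $A$. Both values of $z$ have conditional probability at least $V/4$, so (U2) gives $\zeta\ge c_0p^2V/4$. Condition (U1) with $\xi=\rho\operatorname{sign}m$ gives $\zeta\ge\rho|m|-(1+\rho)|p|$. If $|p|\ge a\rho/(2+2\rho)$, we use the first bound. Otherwise $|m|>a$, and the second gives $\zeta\ge a\rho/2$. In both cases $V\le C\zeta$.

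Let $\beta'=\mathbf E[z^2|\mathcal F]\in[\min\{u,v\}^2,1]$. Condition (U1) with $\xi=0$ gives $\zeta\ge-mp$. Hence, off $A$,
$$\beta'^2a^2\le m^2+\beta'^2p^2\le(m+\beta'p)^2+2\zeta .$$
The bounded quantity $m+\beta'p$ equals $F-(u-v)\gamma$. Moreover $|\gamma|\le b\,\mathbf E[|z-m|\,|\,\mathcal F]=2bV/(u+v)\le C\zeta$. This proves (1.9).

*Step 2: one observation carries little information about $h$.* For $1\le N\le n$, let $\mathcal G_t=\sigma(X_1,\dots,X_{t+N},T_1,\dots,T_t)$ and $H_j=(h(X_1),\dots,h(X_j))$. Define
$$\iota_t^N=\mathbf E\big(\mathbf E[T_{t+1}|\mathcal G_t,H_{t+N}]-\mathbf E[T_{t+1}|\mathcal G_t]\big)^2 .$$
We claim that
$$\sum_{t=0}^{n-N}\iota_t^N\le C\log^2n.\tag{1.10}$$
The argument adapts the entropy bound of Haussler et al. [1994]. Let $\epsilon_j=\operatorname{Ent}(h(X_j)\,|\,H_{j-1},X_1,\dots,X_j)$. By exchangeability and the chain rule,
$$j\epsilon_j\le\operatorname{Ent}(H_j|X_1,\dots,X_j)\le\log(C_{\mathcal H}j^d).$$
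Put $\mathcal J_t=\operatorname{Ent}(H_{t+N}|\mathcal G_t)$. Conditioning reduces entropy, so
$$\mathcal J_{t+1}\le\operatorname{Ent}(H_{t+N}|\mathcal G_t,T_{t+1})+\epsilon_{t+N+1}.$$
Together with Pinsker's inequality this gives
$$\iota_t^N\le2b^2\,I(T_{t+1};H_{t+N}|\mathcal G_t)\le2b^2(\mathcal J_t-\mathcal J_{t+1}+\epsilon_{t+N+1}).$$
Summing over $t$ and using $\mathcal J_0\le C\log n$ proves (1.10).

*Step 3: the rule.* Fix $t<n$. On $A_t$ play $\xi=\rho\operatorname{sign}F_n$. By (U1) this contributes at most $\mathbf E[1_{A_t}(M_t-\rho|F_n|)]$. We bound this by (1.8) and $\mathbf E[1_{A_t}|F_t|]\le\mathbf E[1_{A_t}|F_n|]$.

Off $A_t$ play a minimizer in the definition of $\zeta_t$. Bound $U(\xi,z,\cdot)$ by a supporting line at $p_t$. Its slope is bounded, and it is affine in $z$ because $z$ takes two values. The conditional payoff is therefore at most $-\zeta_t+C|\gamma_t|$. By Cauchy–Schwarz and (1.9), $\mathbf E[1_{A_t^c}|\gamma_t|]\le C\sqrt{\Phi_t\iota_t^1}$.

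For some constant $c_1>0$, the average payoff of this rule is thus at most
$$-c_1\Phi_t+\tfrac32\mathbf E[1_{A_t}(\gamma_t)_+]+C\sqrt{\Phi_t\,\iota_t^1}.\tag{1.11}$$

*Step 4: the choice of $t$.* Let $J\ge k^2$ be an integer of polylogarithmic size, to be fixed at the end. Until then no implied constant depends on $J$. Put $N=\lfloor n/(J+1)\rfloor$. By (1.10), there is a progression of $J$ times in $[0,JN)$, with spacing $N$, on which
$$\iota_t^1+\iota_t^N\lesssim1/N.\tag{1.12}$$
The numbers $\Phi_t+1/n$ lie in $[1/n,C]$. So the progression has a subset $\mathcal T$ of size at least $J/(C\log n)$ on which they all lie in one interval $[\varphi/2,\varphi]$. Let $t_0$ and $t_1$ be its first and last elements.

For $t\in\mathcal T$, the second inequality of (1.9) at time $t_1$ gives
$$\mathrm P(A_t\setminus A_{t_1})\le C\big(\Phi_{t_1}+\mathbf E[1_{A_t}|F_n|]\big)\le C\varphi.$$
Splitting according to whether $A_{t_1}$ occurs, we obtain
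$$\mathbf E\big[1_{A_t}(|F_{t_1}|+|M_{t_1}|+|W_{t_1}|^2)\big]\le C\varphi.\tag{1.13}$$

Let $\Delta_t=\mathbf E[1_{A_t}|W_{t+N}-W_t|^2]$. Let $\theta$ be the first $t\in\mathcal T$ at which $A_t$ occurs, with $\theta=\infty$ if there is none. Optional stopping for $V$ and (1.9) give
$$\mathrm P(t_0<\theta<\infty)\le\tfrac4\beta\,\mathbf E[1_{A_{t_0}^c}V_{t_0}]\le C\varphi.$$
By the orthogonality of martingale increments, and (1.13) for $t=t_0$,
$$\sum_{t\in\mathcal T,\ t<t_1}\Delta_t\le\mathbf E\big[1_{\theta<\infty}|W_{t_1}-W_\theta|^2\big]\le\mathbf E\big[1_{\theta<\infty}|W_{t_1}|^2\big]\le C\varphi .$$
We fix $t\in\mathcal T$ with $t<t_1$ and $\Delta_t\lesssim\varphi/J$.

The assumption $P(z_h\bar T<c_0)\le L$ implies $\mathbf E[1_{A_t}M_t]\ge c_0\mathrm P(A_t)-(c_0+b)L$. Hence
$$\mathrm P(A_t)\le C(L+\varphi).\tag{1.14}$$

*Step 5: the covariance on $A_t$.* Given $Z_1,\dots,Z_t$, regard $m_t$ and $p_t$ as functions of $x$, and $A^+=A_t\cap\{\gamma_t>0\}$ as a subset of $\mathcal X$. For $t<j\le t+N$ put
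$$g_j=1_{A^+}(X_j)\big(z_h(X_j)-m_t(X_j)\big),\qquad e_j=1_{A^+}(X_j)\big(T_j-p_t(X_j)\big).$$
By exchangeability, $\mathbf E\langle g,e\rangle=N\,\mathbf E[1_{A_t}(\gamma_t)_+]$.

Apply Lemma 1.5 to those points of this block which fall into $A^+$, with $g_0$ the posterior mean of $h(x)$ at time $t$. Extend $S$ by zeros. Given $P$, $h$, the first $t$ observations and the set of these indices, the points are i.i.d. Moreover, $g=\frac{u+v}2(h-g_0)$ on them. The lemma and Jensen's inequality give
$$\mathbf E\langle e,Se\rangle\ge-4b^2,\qquad\mathbf E\|g-Sg\|^2\lesssim1+(N\mathrm P(A_t))^{2\alpha}.\tag{1.15}$$

Let $\mathcal G$ be $\mathcal G_t$ together with the independent coin tosses, so that $S$ is $\mathcal G$-measurable. Put
$$\bar g=\mathbf E[g|\mathcal G],\qquad\bar e=\mathbf E[e|\mathcal G],\qquad\tau=S^\top(e-\bar e).$$
Let $\mathcal G^j$ be generated by $\mathcal G$ and all $T_i$ of the block with $i\ne j$. Put $\pi_j=\mathbf E[e_j|\mathcal G^j]-\bar e_j$.

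With $X_j$ in the role of $X$, the field $\mathcal G^j$ corresponds to $\mathcal F_{t+N-1}$, and $\mathcal G$ lies between $\mathcal F_t$ and this field. Therefore
$$\mathbf E\big[\|\bar g\|^2+\|\bar e\|^2+\|\pi\|^2\big]\le N\Delta_t.\tag{1.16}$$

Let $\tau^r$ be $\tau$ with its entries clipped to $[-r,r]$, for a constant $r>0$. We decompose
$$\mathbf E\langle g,e\rangle=\mathbf E\langle\bar g,\bar e\rangle+\mathbf E\langle g-Sg,e-\bar e\rangle-\beta\,\mathbf E\langle e,\tau\rangle+\mathbf E\langle g+\beta e,\tau-\tau^r\rangle+\mathbf E\langle g+\beta e,\tau^r\rangle$$
and bound the five terms in turn.

1. The first is at most $N\Delta_t$ by (1.16).
2. The vector $g-Sg$ is determined by $\mathcal G$ and $H_{t+N}$. By symmetry within the block, the second term is at most $(N\iota_t^N\,\mathbf E\|g-Sg\|^2)^{1/2}$. By (1.12) and (1.15), this is $\lesssim1+(N\mathrm P(A_t))^\alpha$.
3. We have $\mathbf E\langle e,\tau\rangle=\mathbf E\langle e,Se\rangle-\mathbf E\langle\bar e,S\bar e\rangle$. By (1.15) and (1.16), the third term is $\lesssim1+N\Delta_t$.
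4. The entries of $g+\beta e$ are bounded. Lemma 1.6, applied conditionally on $\mathcal G$ to the points in $A^+$, shows that the fourth term is $\lesssim1+N\Delta_t$.
5. Since $S$ has zero diagonal, $\tau_j^r$ is $\mathcal G^j$-measurable. Let $Q_i=m_i+\beta p_i$, which is a martingale. By (1.7) and (1.13), the fifth term is at most
$$Nr\,\mathbf E\big[1_{A_t}|Q_{t+N-1}-Q_t|\big]\le2Nr\,\mathbf E\big[1_{A_t}|Q_{t_1}|\big]\le C_2Nr\varphi ,$$
where $C_2$ does not depend on $r$.

*Step 6: conclusion.* Insert these bounds into (1.11). Use (1.12), (1.14), $\Phi_t\ge\varphi/2-1/n$ and $(N\varphi)^\alpha\le1+\sqrt{N\varphi}$. The average payoff is at most
$$-\frac{c_1}2\varphi+\frac32C_2r\varphi+\Lambda\Big(\frac\varphi J+\sqrt{\frac\varphi N}+\frac{1+(NL)^\alpha}N\Big),$$
where $\Lambda\le C(\log n)^C$ depends on $r$ but not on $J$.

Choose $r=c_1/(12C_2)$ and then $J=\max\{k^2,\lceil8\Lambda/c_1\rceil\}$. Since $\Lambda\sqrt{\varphi/N}\le c_1\varphi/4+\Lambda^2/(c_1N)$, the terms proportional to $\varphi$ add up to at most zero. As $1/N\lesssim1/n$, the theorem follows. ∎

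## 1.7 Bounding the risk with and without unlabeled data

It remains to reduce a selection model to the game. The next lemma shows that a single real statistic of the observation is enough.

**Lemma 1.8** *Let $\mathcal K$ be regular, with maximizer $(q^0,u,v)$. There is a function $T:\{+,-,?\}\to\mathbb R$ such that, writing $T(q)=\sum_oq(o)T(o)$,*
$$-v+v^2T(q)\le\eta\le u+u^2T(q)\qquad\text{for all }(q,\eta)\in\mathcal K .$$

**Proof:** Let $\mathcal Q$ be the projection of $\mathcal K$ onto its first component. Let $[-\bar v(q),\bar u(q)]$ be the fiber over $q$. The functions $\bar u$ and $\bar v$ are concave, with $\bar u(q^0)=u$ and $\bar v(q^0)=v$.

Set $1/\bar u$ and $1/\bar v$ equal to $+\infty$ outside $\mathcal Q$ and where the denominator is not positive. They are convex, and their sum is minimal at $q^0$. On a segment from $q^0$ into the relative interior of $\mathcal Q$, both denominators are positive near $q^0$. So the relative interiors of the two domains intersect.

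Under this condition the subdifferential of the sum is the sum of the subdifferentials [Rockafellar, 1970, Theorem 23.8]. Hence there is an affine function $T$ with $T(q^0)=0$ and
$$1/\bar u\ge1/u-T,\qquad1/\bar v\ge1/v+T .$$
Evaluate the first inequality at $q^0+\varepsilon(q-q^0)$. For small $\varepsilon>0$, concavity gives
$$u+\varepsilon(\bar u(q)-u)\le(1/u-\varepsilon T(q))^{-1}.$$
Letting $\varepsilon\to0$ yields $\bar u(q)\le u+u^2T(q)$. In the same way $\bar v(q)\le v-v^2T(q)$. Every affine function on the simplex has the stated form. ∎

**Proof of Theorem 1.3 (i):** Replace each $O_i$ by $T(O_i)$, and let $b=\max|T|$. With $z=z_h(x)$, Lemma 1.8 says
$$h\eta_{\rm te}\le\min\{1,\ |z|(1+z\bar T)\}.\tag{1.17}$$
Let $\Xi=[1-1/v,\ 1/u-1]$, which contains a neighborhood of zero by regularity. Since $1/u+1/v=2/D$, the map
$$\xi\mapsto f=\frac{1-D/u+D\xi}{1-D}$$
takes $\Xi$ onto $[-1,1]$. For both values of $h$ it satisfies
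$$\frac1{1-D}-hf=\frac D{1-D}\cdot\frac{1-z\xi}{|z|}>0 .$$
Consequently, by (1.17),
$$R(f)-\frac{R(h)}{1-D}=\frac D{2(1-D)}\,\mathbf E\Big[\frac{h\eta_{\rm te}}{|z|}(1-z\xi)-1\Big]\le\frac D{2(1-D)}\,\mathbf E\,U(\xi,z,\bar T),$$
where
$$U(\xi,z,p)=\min\{1/|z|,\ 1+zp\}\,(1-z\xi)-1 .$$

This function is affine in $\xi$, concave and Lipschitz in $p$, and satisfies (U1). To check (U2), let $\xi$ be the point of $\Xi$ closest to $p$. If $\xi=p$, then $U\le-z^2p^2$. If $p>\xi=1/u-1$, then $U\le0$ for $z=u$, and $U\le-v^2\xi^2$ for $z=-v$. The case $p<\xi$ is symmetric. Since $|p|\le b$, (U2) holds for small $c_0$.

Let $w=\max\{u,v\}$ and take $c_0\le(1-w)/2$. Where $z\bar T<c_0$, (1.17) shows that $h$ errs with probability at least $(1-w)/4$. Thus $P(z\bar T<c_0)\le4R(h)/(1-w)$. Theorem 1.7, with $4L/(1-w)$ in place of $L$, finishes the proof. ∎

For bounded selection probabilities, the unlabeled points are not needed.

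**Theorem 1.9** *Suppose that the selection probabilities are positive and vary by a factor of at most $\Gamma>1$. For every $L\in[0,1]$ there is a rule $f_n$, using only $n$ i.i.d. labeled points from the training distribution, such that*
$$\mathbf ER(f_n)-\frac{1+\Gamma}2R(h)\lesssim\frac{(1+nL)^{\alpha}}n\qquad\text{for all }h\in\mathcal H\text{ with }R(h)\le L.$$
*For a nontrivial class, no smaller factor admits a vanishing remainder at $L=1$.*

**Proof:** Let $\delta=(\Gamma-1)/(\Gamma+1)$, so that $(1+\Gamma)/2=1/(1-\delta)$. The ratio $p_{\rm te}(y,x)/p_{\rm tr}(y,x)$ lies in $[w_0(1-\delta),w_0(1+\delta)]$ for some $w_0\in[\frac1{1+\delta},\frac1{1-\delta}]$.

The integrand $\frac{1-fy}2-\frac{1_{h\ne y}}{1-\delta}$ is nonnegative where $h=y$ and negative elsewhere. We use the upper bound on the ratio in the first case and the lower bound in the second. This gives
$$R(f)-\frac{R(h)}{1-\delta}\le\frac{w_0}2\,\mathbf E_{\rm tr}\,G,\qquad G=(1+\delta)h\eta_{\rm tr}-f(\delta h+\eta_{\rm tr}).$$

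Put $u=v=\delta$, $T=Y/\delta^2$, $b=\delta^{-2}$ and $\xi=f/(\delta(1+\delta))$. Then $U=G/(\delta(1+\delta))$ satisfies (U1) with equality. For $p\in\Xi$, the choice $\xi=p$ gives $U=-\delta^2p^2$. For larger $p$ we have $\eta_{\rm tr}=\delta^2p>\delta/(1+\delta)$. Then $f=1$ gives $G=\delta(\eta_{\rm tr}-1)\le0$ if $h=1$, and $G\le-\eta_{\rm tr}$ if $h=-1$. By symmetry (U2) holds, with some $c_0\le1$.

Where $z\bar T<1$ we have $h\eta_{\rm tr}<\delta$. The training risk of $h$ is at most $\Gamma R(h)$, so this set has training probability at most $2\Gamma R(h)/(1-\delta)$. Now apply Theorem 1.7.

For the last claim, put the marginal on a set where $h_1=1$ and $h_2=-1$. The problems with $\eta_{\rm te}\equiv\pm\delta$ and $s(x)\equiv\mp\delta$, with selection probabilities constant in $x$, have the same training distribution. Every rule has risk at least $1/2$ in one of them, while the competitor has risk $(1-\delta)/2$. ∎

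## 1.8 Conclusion

One number, the ambiguity index, determines the price of sample selection bias for VC classes. It decides whether uniform consistency is possible, and when it is positive it gives the exact factor $1/(1-D)$. The remainder then has the same worst-case order in all models covered by Theorem 1.3 (iii). Up to logarithms, it moves from $1/n$ to $n^{-1/2-1/(2d)}$ as the risk of the competitor grows.

The results have limits. The rule comes from the minimax theorem, and we do not give an efficient algorithm. It uses the model and the bound $L$, although $L=1$ is always allowed. The guarantees concern the expected risk, and the constants and logarithmic factors are not optimized. The exponent is shown to be sharp for one class of each integer growth order, not for every class.
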